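# When Does a Richer Generator Bring Variational Inference Closer to the Wasserstein Gradient Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box variational inference (BBVI) can be viewed as the distillation of a Wasserstein gradient flow into a generator. We ask whether enlarging the family of generators recovers the flow being distilled. For linear families with orthonormal features, the answer depends on the dimension. In dimension one, approximation power suffices for as long as the generator stays invertible. In higher dimensions, a single added feature can freeze BBVI arbitrarily close to its initial distribution for all time. This happens for every smooth $f$-divergence on the torus, and for the Gaussian family on $\mathbb R^n$. We also give an a priori condition, comparing the accuracy of a family with its roughness, under which BBVI follows the flow in any dimension and reaches a near-optimal fit without log-concavity. It covers Fourier features, high-order finite elements and, after a vanishing ridge penalty, every dense sequence of smooth families.

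## 1 Introduction

Variational inference approximates a target distribution $p$ by the law $q_\theta$ of a generator $x=g(z;\theta)$. BBVI tunes $\theta$ by gradient descent on a divergence. A Wasserstein gradient flow decreases the same divergence by moving every sample freely, with no parametric restriction (Jordan et al., 1998; Otto, 2001).

Yi and Liu (2023) connect the two methods through *distillation*. A BBVI step amounts to moving samples along the Wasserstein velocity and then regressing the generator on the moved samples. This holds for every $f$-divergence. For the Gaussian generator $\mu+Sz$ and the reverse KL divergence, it gives the Bures–Wasserstein gradient flow of Lambert et al. (2022).

In this description, the regression is the only source of error. One therefore expects BBVI to approach the Wasserstein gradient flow as the generator becomes more expressive. We test this expectation on generators that are linear in their parameters and have orthonormal features, so that the regression is solved exactly. The Gaussian generator is of this type. Our contributions are:

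1. We bound the distance between BBVI and the Wasserstein gradient flow on the torus, in every dimension and for every smooth $f$-divergence. The hypotheses can be checked before running the algorithm.
2. We show that in dimension at least two, any smooth family that misses the exact initial velocity can be frozen by adding one feature. This cannot happen to accurate families in dimension one.
3. We construct an increasing sequence of families, exhausting the trigonometric polynomials, along which BBVI alternately follows the flow and stands still.
4. We show that a vanishing Sobolev ridge in the regression restores convergence for every dense sequence of smooth families.

## 2 Background

Except in Section 4.3, the sample space is $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, the base distribution is uniform, and $p$ is a smooth positive probability density. The function $f$ is smooth on $(0,\infty)$, with $f(1)=0$ and $f''>0$. We put $h(r)=rf'(r)-f(r)$.

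Vectors are columns and $\nabla w$ is the Jacobian matrix of $w$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the base distribution, and
$$\|w\|_{1,k}=\big\|\,|w|+|\nabla w|\,\big\|_{L^k}.$$

### 2.1 Variational Inference

A generator $g=\mathrm{id}+w$, with $w$ periodic, is *admissible* if it is a bi-Lipschitz bijection of $\mathbb R^n$. This is an open condition for $\|\cdot\|_{1,\infty}$. The output density satisfies $q\circ g=1/\det\nabla g$, so the objective is
$$F(g)=\mathcal D_f(p\|q)=\int f\big(p(g)\det\nabla g\big)\,dz .$$
For smooth $g$, its derivative in a direction $\omega$ is the path-derivative gradient (Roeder et al., 2017; Yi and Liu, 2023),
$$DF(g)[\omega]=-\big\langle \nabla h(p/q)\circ g,\ \omega\big\rangle. \tag{1}$$

### 2.2 Wasserstein Gradient Flows

The Wasserstein gradient flow started at the base distribution is
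$$\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0,\qquad v_t=\nabla h(p/\rho_t),\qquad \rho_0=1 .$$
Its probability flow map solves $\dot X_t=v_t\circ X_t$ with $X_0=\mathrm{id}$, and pushes the base distribution to $\rho_t$. We use the following classical facts, recalled in Appendix A.1.

**Lemma 1.** *The flow is smooth and global, and $\rho_t$ is bounded above and away from zero uniformly in time. The maps $X_t$ are uniformly bi-Lipschitz. There is $\gamma>0$ such that, for every $k$,*
$$\|p/\rho_t-1\|_{C^k}+\|v_t\|_{C^k}+\|\dot X_t\|_{C^k}\le C_ke^{-\gamma t}.$$

## 3 Distillation into Linear Families

### 3.1 Black-Box Variational Inference as a Galerkin Scheme

A *linear family* is a finite-dimensional space $\mathcal H$ of Lipschitz periodic vector fields. Given features $\phi_i$ forming a basis of $\mathcal H$, the generator is $g(z;\theta)=z+\sum_i\theta_i\phi_i(z)$.

Let $\langle\cdot,\cdot\rangle_*$ be the inner product in which the features are orthonormal. The Euclidean gradient flow of $\theta$, started at zero, is
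$$\langle\dot g_t,\omega\rangle_*=-DF(g_t)[\omega]\quad\text{for all }\omega\in\mathcal H,\qquad g_0=\mathrm{id}. \tag{2}$$
We call this the *BBVI flow* and denote its output density by $q_t$. It is defined while $g_t$ remains admissible, and $F(g_t)$ is nonincreasing.

Unless stated otherwise, the features are orthonormal in $L^2$. For smooth features, Eqs. (1) and (2) then give
$$\dot g_t=\Pi_{\mathcal H}\big[\nabla h(p/q_t)\circ g_t\big],$$
where $\Pi_{\mathcal H}$ is the orthogonal projection. Thus the single gradient step in the distillation procedure of Yi and Liu solves the regression exactly.

In Section 3.2 we also allow $\|w\|_*^2=\|w\|^2+|w|_\circ^2$, where $|\cdot|_\circ$ is a Hilbert seminorm. This adds a ridge penalty to the regression. The default is $|\cdot|_\circ=0$.

**Remark 1.** For features that are only Lipschitz, $q_t$ may be discontinuous. Eq. (2) is then implemented by the reparameterization gradient. Our convergence proof does not use Eq. (1).

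### 3.2 Convergence to the Wasserstein Gradient Flow

We call $\mathcal H$ *$\varepsilon$-accurate*, for $\varepsilon>0$, if some continuous curve $u_t\in\mathcal H$ satisfies
$$\int_0^\infty\big(\|u_t-\dot X_t\|_{1,\infty}+|u_t|_\circ\big)\,dt\le\varepsilon .$$
Its *roughness* is
$$\Lambda=\sup\big\{\|w\|_{1,\infty}+\|w\|_{1,4}^2:\ w\in\mathcal H,\ \|w\|_*=1\big\}.$$
Neither definition involves the BBVI trajectory.

For $n\ge2$ the determinant makes $F$ nonconvex, even when $p$ is uniform. The next lemma shows that, near the probability flow map, derivatives of the error enter with the unfavorable sign only at fourth order.

**Lemma 2.** *There are $\delta,c_1,C>0$, depending only on $n,p,f$, with the following property. Let $t\ge0$ and $g=X_t+\omega+\zeta$, where $\omega,\zeta$ are periodic and $\|\omega\|_{1,\infty},\|\zeta\|_{1,\infty}\le\delta$. Then $g$ is admissible, the function $j=\rho_t(g)\det\nabla g-1$ satisfies $|j|\le\frac12$, and*
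$$DF(g)[\omega]+\langle v_t\circ g,\omega\rangle\ \ge\ c_1\|j\|^2-C\|\omega\|_{1,4}^4-C\|\zeta\|_{1,\infty}^2 .$$

**Proposition 1.** *There are $c_0,C>0$, depending only on $n,p,f$, with the following property. Let $\mathcal H$ be $\varepsilon$-accurate and let $T\ge1$. If $\varepsilon\le c_0$ and $T\Lambda\varepsilon\le c_0$, then the BBVI flow exists on $[0,T]$, and for $t\le T$,*
$$W_2^2(q_t,\rho_t)\le\|g_t-X_t\|^2\le C(1+t)\varepsilon^2,\qquad \mathcal D_f(p\|q_t)\le C\big(\varepsilon^2+e^{-\gamma t}\big).$$

The proofs are in Appendices A.2 and A.3. The second bound is a global optimization guarantee, and $p$ may have any number of modes.

#### 3.2.1 Special Cases

In each case we use Lemma 1 and the inequality $\|w\|_{1,4}^2\le\|w\|_{1,\infty}\|w\|_{1,2}$.

- **Fourier features.** Let $\mathcal T_N$ consist of the trigonometric polynomial fields of degree at most $N$. Then
$$\|w\|_{1,2}\le CN\|w\|,\qquad \|w\|_{1,\infty}\le CN^{1+n/2}\|w\|,$$
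so $\Lambda\le CN^{2+n/2}$. Truncating the Fourier series of $\dot X_t$ gives $\varepsilon=O(N^{-k})$ for every $k$. Hence, for every $k$,
$$\sup_{t\le N^k}W_2(q_t,\rho_t)=O(N^{-k}),$$
and the divergence falls to $O(N^{-k})$ in time $O(\log N)$.

- **Finite elements.** Take continuous piecewise polynomials of degree $k$ on a uniform mesh of width $1/N$. The same inverse inequalities hold, and interpolation gives $\varepsilon=O(N^{-k})$ (Brenner and Scott, 2008). If $k>2+n/2$, BBVI converges at rate $N^{-k}$ on bounded time intervals.

- **Arbitrary features with a ridge.** Fix $m>2+n/2$. Let $\mathcal H_N$ be any increasing sequence of smooth families whose union is dense in the Sobolev space $H^m$. By compactness,
$$\delta_N=\sup_{\|u\|_{H^{m+1}}\le1}\operatorname{dist}_{H^m}(u,\mathcal H_N)\longrightarrow0 .$$
Set $|w|_\circ=\delta_N\|w\|_{H^m}$, which does not depend on the target. Projecting $\dot X_t$ in $H^m$ gives $\varepsilon\le C\delta_N$. Interpolation gives $\|w\|_{H^\sigma}\le\delta_N^{-\sigma/m}\|w\|_*$ for $0\le\sigma\le m$. Choosing $1+n/2<\sigma<m-1$, we obtain
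$$\Lambda\varepsilon\le C\delta_N^{1-(\sigma+1)/m}\longrightarrow0.$$
Thus BBVI converges at rate $\delta_N$ on bounded time intervals.

#### 3.2.2 Dimension One

When $n=1$ the determinant is linear in the derivative, and roughness plays no role.

**Proposition 2.** *Let $n=1$ and $T>0$. There are $c_0,C>0$, depending only on $p,f,T$, such that every $\varepsilon$-accurate family with $\varepsilon\le c_0$ satisfies $\|g_t-X_t\|\le C\varepsilon$ at all times $t\le T$ at which its BBVI flow exists.*

See Appendix A.4 for the proof.

## 4 Freezing: When a Larger Family Does Worse

We now show that Proposition 2 fails in every higher dimension. All features in this section are orthonormalized in $L^2$.

### 4.1 An Illustrative Example

Let $n=2$ and consider the shear $\psi(z)=(0,\,A\lambda^{-1}\sin\lambda z_1)$, where $1\ll A\ll\lambda$ and $\lambda\in2\pi\mathbb N$. For any other field $y$,
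$$\det\nabla(\mathrm{id}+y+a\psi)=\det(I+\nabla y)-aA\cos(\lambda z_1)\,\partial_2y_1 .$$

When $y=0$, changing $a$ leaves the output distribution unchanged. In the language of Riemannian submersions, $\psi$ is a vertical direction. It is also small in $L^2$, so the distillation loss barely registers it.

Once $a\ne0$, however, any motion with $\partial_2y_1\neq0$ makes the density oscillate. To leading order, this costs a multiple of $a^2A^2\|\partial_2y_1\|^2$ in divergence. The shear therefore obstructs the other features.

Our construction attaches finitely many such shears to an approximation of the Wasserstein velocity $v_0$. BBVI selects the resulting feature because it is almost the steepest direction, and in doing so it activates the shears.

### 4.2 One Feature Suffices

**Proposition 3.** *Let $n\ge2$, and let $\mathcal H$ be any linear family of smooth fields with $v_0\notin\mathcal H$. For every $\eta>0$ there is a trigonometric polynomial field $\psi$ such that the BBVI flow of $\mathcal H\oplus\mathbb R\psi$ exists for all time and*
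$$\sup_{t\ge0}\|q_t-q_0\|_\infty\le\eta .$$

The proof is in Appendix B.1. The enlarged family contains every generator of the original one, so the failure lies entirely in the optimization.

**Corollary 1.** *Let $n\ge2$, and suppose that $v_0$ is not a trigonometric polynomial. There are linear families $\mathcal H_1\subset\mathcal H_2\subset\cdots$ whose union is the space of all trigonometric polynomial fields, with $\dim\mathcal H_{2k}=\dim\mathcal H_{2k-1}+1$, such that for every $T$,*
$$\sup_{t\le T}W_2\big(q^{(2k-1)}_t,\rho_t\big)\to0,\qquad \sup_{t\ge0}\big\|q^{(2k)}_t-q_0\big\|_\infty\to0 .$$

To obtain them, take $\mathcal H_{2k-1}=\mathcal T_{N_k}$, with $N_k\ge k$ large enough that it contains the preceding family. Then apply Proposition 3 with $\eta=1/k$ to get $\mathcal H_{2k}$. The hypothesis holds, for example, for the reverse KL divergence and $p(x)=1+\frac12\cos2\pi x_1$.

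### 4.3 The Gaussian Family

The same phenomenon occurs in the setting of Yi and Liu, with sample space $\mathbb R^n$, base distribution $\mathcal N(0,I)$ and the reverse KL divergence.

**Proposition 4.** *Let $n\ge2$ and let $p\propto e^{-V}$ be non-Gaussian, where $V$ is smooth with bounded Hessian. Suppose that $q_0=\mathcal N(0,I)$ is a strict local minimizer of $\mathrm{KL}(\cdot\|p)$ among the isotropic Gaussians $\mathcal N(\mu,\sigma^2I)$. For every $\eta>0$ there is a smooth compactly supported field $\psi$ such that the BBVI flow of the family $\{\mu+Sz+a\psi(z)\}$ exists for all time and satisfies*
$$W_2(q_t,q_0)\le\eta,\qquad \mathrm{KL}(q_t\|p)\ge\mathrm{KL}(q_0\|p)-\eta\qquad\text{for all }t\ge0.$$

The proof is in Appendix B.2.

**Remark 2.** If $V$ is strongly convex, the assumption on $q_0$ can be arranged by translating and dilating the target. Without $\psi$, BBVI is the Bures–Wasserstein flow and converges to the best Gaussian (Lambert et al., 2022). With $\psi$, it gains almost nothing over the best isotropic Gaussian, however anisotropic the target is.

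## 5 Related Works

**Lagrangian schemes.** Evans et al. (2005) studied diffusion equations as $L^2$ gradient flows of diffeomorphisms, and Eq. (2) is a Galerkin approximation of such a flow. Convergence results in one dimension are known (Matthes and Osberger, 2014), and Proposition 2 is included mainly for contrast. For piecewise affine maps in higher dimensions, Carrillo et al. (2018) established compactness and analyzed consistency in the plane.

Other multidimensional methods use a different scheme. Gallouët et al. (2022) regularize the energy and prove convergence by a modulated energy argument. Junge et al. (2017) and Deng et al. (2026) construct a new transport map at each implicit step. To our knowledge, Proposition 1 is the first a priori error estimate in dimension $n\ge2$ for the unregularized gradient flow on a fixed linear family of maps.

**Parametric flows.** Liu et al. (2022) bound the error of a parametric Fokker–Planck flow in terms of a projection residual. Gonnella et al. (2026) study least-squares projection of the Wasserstein velocity for parameterized transport maps. In variational inference, convexity has been obtained by restricting to product or radial maps (Jiang et al., 2024; Ghafourpour et al., 2026). Corollary 1 shows that density of the families alone does not give convergence.

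**Techniques.** Lemma 2 combines the relative entropy method (Dafermos, 1979) with the fact that the determinant is a null Lagrangian (Ball, 1977). Using high accuracy to keep a nonlinear scheme in its stable region goes back to Strang (1964). The shears of Section 4 are the laminates of nonlinear elasticity (Ball and James, 1987). Freezing resembles finite element locking (Babuška and Suri, 1992). Classical locking is a lack of approximation power under a constraint, whereas here it is caused by enlarging a space on which the method works.

## 6 Discussion

Distillation recovers the Wasserstein gradient flow when the accuracy of the family outpaces its roughness. In dimension at least two, some condition beyond accuracy is necessary. The squared-distance loss does not control the Jacobian of the generator, and a nearly vertical shear can obstruct further progress.

Our results concern continuous time, exact expectations and linear families. The convergence theory is on the torus, with constants that depend on the target and the dimension. The freezing feature is chosen adversarially, and we do not claim that standard architectures contain one. The sharp relation between $\Lambda$ and $\varepsilon$ is left open, as is convergence for piecewise affine generators when $n\ge2$.

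## References

- I. Babuška and M. Suri. Locking effects in the finite element approximation of elasticity problems. *Numer. Math.*, 1992.
- J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.*, 1977.
- J. M. Ball and R. D. James. Fine phase mixtures as minimizers of energy. *Arch. Ration. Mech. Anal.*, 1987.
- S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
- J. A. Carrillo, B. Düring, D. Matthes and D. S. McCormick. A Lagrangian scheme for the solution of nonlinear diffusion equations using moving simplex meshes. *J. Sci. Comput.*, 2018.
- C. M. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.*, 1979.
- Y. Deng, W. Gangbo and L. Wang. Convergence of implicit particle methods for Wasserstein gradient flows. arXiv:2611.32784, 2026.
- L. C. Evans, O. Savin and W. Gangbo. Diffeomorphisms and nonlinear heat flows. *SIAM J. Math. Anal.*, 2005.
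- T. Gallouët, Q. Mérigot and A. Natale. Convergence of a Lagrangian discretization for barotropic fluids and porous media flow. *SIAM J. Math. Anal.*, 2022.
- L. Ghafourpour, S. Chewi, A. Figalli and A.-A. Pooladian. Variational inference via radial transport. arXiv:2602.17525, 2026.
- I. C. Gonnella, O. Mula, F. Pichi and G. Rozza. A dynamical approximation scheme on the Stiefel manifold for Wasserstein gradient flows. arXiv:2607.17235, 2026.
- Y. Jiang, S. Chewi and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*, 2024.
- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
- O. Junge, D. Matthes and H. Osberger. A fully discrete variational scheme for solving nonlinear Fokker–Planck equations in multiple space dimensions. *SIAM J. Numer. Anal.*, 2017.
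- O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type*. AMS, 1968.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- S. Liu, W. Li, H. Zha and H. Zhou. Neural parametric Fokker–Planck equation. *SIAM J. Numer. Anal.*, 2022.
- D. Matthes and H. Osberger. Convergence of a variational Lagrangian scheme for a nonlinear drift diffusion equation. *ESAIM: M2AN*, 2014.
- F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. PDE*, 2001.
- G. Roeder, Y. Wu and D. Duvenaud. Sticking the landing: simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.
- G. Strang. Accurate partial difference methods II: non-linear problems. *Numer. Math.*, 1964.
- M. Yi and S. Liu. Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090, 2023.

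# Appendix

## A Convergence of the BBVI Flow

### A.1 Proof of Lemma 1

Since $h'(r)=rf''(r)$, the ratio $U=\rho/p$ solves
$$p\,\partial_tU=\operatorname{div}\big(p\,U^{-2}f''(1/U)\,\nabla U\big),\qquad U_0=1/p .$$
The maximum principle keeps $U$ between the extreme values of $1/p$, so the equation is uniformly parabolic. For such an equation with smooth data, the De Giorgi–Nash and Schauder estimates give a global smooth solution whose $C^k$ norms are bounded uniformly in time (Ladyženskaja et al., 1968).

Multiplying by $U-1$ and applying the Poincaré inequality for $p$ shows that $\int p(U-1)^2$ decays exponentially. The inequality
$$\|U-1\|_{H^k}^2\le\|U-1\|\,\|U-1\|_{H^{2k}}$$
then gives a common exponential rate for all derivatives. The same rate holds for $p/\rho_t-1$ and $v_t$.

In particular, $\int_0^\infty\|v_t\|_{C^k}\,dt<\infty$ for every $k$. Grönwall's inequality bounds $(\nabla X_t)^{-1}$ and all spatial derivatives of $X_t$ uniformly in time. The bound on $\dot X_t=v_t\circ X_t$ follows. ∎

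### A.2 Proof of Lemma 2

We drop the index $t$. All constants are uniform in time by Lemma 1.

**1. A decomposition of the objective.** Put $\bar r=p/\rho$ and
$$B(x,j)=f\big(\bar r(x)(1+j)\big)-f\big(\bar r(x)\big)-f'\big(\bar r(x)\big)\bar r(x)\,j .$$
For any admissible $g$, with $j=\rho(g)\det\nabla g-1$, we have $p(g)\det\nabla g=\bar r(g)(1+j)$. Hence
$$f\big(p(g)\det\nabla g\big)=B(g,j)-h(\bar r(g))+f'(\bar r(g))\,p(g)\det\nabla g .$$
By a change of variables, the last term integrates to $\int f'(\bar r)p\,dx$, which does not depend on $g$. Differentiating in the direction $\omega$ gives
$$DF(g)[\omega]+\langle v\circ g,\omega\rangle=\int\big(\nabla_xB\cdot\omega+B_j\,Dj[\omega]\big)\,dz, \tag{3}$$
where $B_j=\bar r\,[f'(\bar r(1+j))-f'(\bar r)]$.

**2. A pointwise bound.** Let $\Theta=jB_j\ge0$. For $|j|\le\frac12$ we have $\Theta\ge j^2/C$, $|B_j|\le C|j|$ and $|\nabla_xB|\le Cj^2$. For $|j|\ge\frac12$, monotonicity of $f'$ gives $|B_j|\ge1/C$, and
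$$\nabla_xB=\big[(1+j)B_j/\bar r-f''(\bar r)\bar rj\big]\nabla\bar r .$$
Thus $|\nabla_xB|\le C\Theta$ for every $j>-1$.

Suppose that $|\omega|\le\delta$, with $C\delta\le\frac14$, and that
$$|Dj[\omega]-j|\le\tfrac14|j|+e,\qquad 0\le e\le\tfrac18. \tag{4}$$
The integrand in Eq. (3) is then at least $\frac12\Theta-|B_j|e$. If $|j|\ge4e$, then $|B_j|e\le\frac14\Theta$. Otherwise $|j|\le\frac12$ and $|B_j|e\le Ce^2$. In both cases,
$$\nabla_xB\cdot\omega+B_j\,Dj[\omega]\ge\tfrac14\Theta-Ce^2. \tag{5}$$

**3. The remainder.** For small $\delta$, the map $g=X+\omega+\zeta$ is admissible because $X$ is uniformly bi-Lipschitz. The function $(x,M)\mapsto\rho(x)\det M-1$ vanishes at $(X,\nabla X)$ and has bounded first and second derivatives nearby. Hence $|j|\le C\delta\le\frac12$.

Taylor expansion of this function at $(g,\nabla g)$, evaluated at $(X,\nabla X)$, gives
$$0=j-Dj[\omega+\zeta]+O\big(|\omega+\zeta|^2+|\nabla\omega+\nabla\zeta|^2\big).$$
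So Eq. (4) holds, for small $\delta$, with
$$e=C\big[(|\omega|+|\nabla\omega|)^2+|\zeta|+|\nabla\zeta|\big].$$
Integrating Eq. (5) proves the lemma. ∎

### A.3 Proof of Proposition 1

Let $u_t$ be the curve in the definition of accuracy, and set
$$Y_t=\mathrm{id}+\int_0^tu_{t'}\,dt',\qquad \zeta_t=Y_t-X_t,\qquad \omega_t=g_t-Y_t\in\mathcal H .$$
Then $\|\zeta_t\|_{1,\infty}\le\varepsilon$. Write
$$m(t)=\|\omega_t\|_*,\qquad \ell(t)=\operatorname{Lip}(v_t),\qquad d(t)=\|u_t-\dot X_t\|_{1,\infty}+|u_t|_\circ .$$
We have $m(0)=0$, $\int_0^\infty\ell\le C$ and $\int_0^\infty d\le\varepsilon$. Moreover,
$$|\langle\dot X_t,\omega_t\rangle-\langle u_t,\omega_t\rangle_*|\le d(t)\,m(t).$$

Take $c_0\le\delta$. Consider the maximal initial subinterval of $[0,T]$ on which the flow exists and
$$\Lambda^2m^2\le\delta^2/T. \tag{6}$$
On this interval, $\|\omega_t\|_{1,\infty}\le\delta$ and $\|\omega_t\|_{1,4}^4\le\Lambda^2m^4$. Eq. (2), Lemma 2 and $\dot X_t=v_t\circ X_t$ give
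$$
\begin{aligned}
\tfrac12(m^2)'&=-DF(g_t)[\omega_t]-\langle u_t,\omega_t\rangle_*\\
&\le \ell\,(m+\varepsilon)m+d\,m-c_1\|j_t\|^2+C\Lambda^2m^4+C\varepsilon^2 .
\end{aligned}
$$
With $Z=m^2+\varepsilon^2$, this implies
$$Z'+2c_1\|j_t\|^2\le\big(3\ell+d/\varepsilon+2C\Lambda^2m^2\big)Z+2C\varepsilon^2 .$$
By Eq. (6), the time integral of the coefficient of $Z$ is bounded by a constant depending only on $n,p,f$. Grönwall's inequality yields
$$m(t)^2+\int_0^t\|j_{t'}\|^2\,dt'\le C_1(1+t)\varepsilon^2. \tag{7}$$

It follows that
$$\Lambda^2m^2\le2C_1T\Lambda^2\varepsilon^2\le2C_1c_0^2/T.$$
For small $c_0$, this is strictly stronger than Eq. (6). The generators are also uniformly bi-Lipschitz and have bounded parameters, so they remain in a compact subset of the admissible set. The interval is therefore all of $[0,T]$. Since $\|g_t-X_t\|\le m+\varepsilon$, and $(g_t,X_t)$ couples $q_t$ with $\rho_t$, the first claim follows.

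For the second claim, the ratio $r_t=p(g_t)\det\nabla g_t$ has mean one and lies in a fixed compact subset of $(0,\infty)$. It satisfies $|r_t-1|\le C(|j_t|+e^{-\gamma t})$. Hence
$$F(g_t)=\int\big[f(r_t)-f'(1)(r_t-1)\big]dz\le C\big(\|j_t\|^2+e^{-2\gamma t}\big).$$
For $t\ge1$, monotonicity bounds $F(g_t)$ by its average over $[t/2,t]$. By Eq. (7), that average is at most $C(\varepsilon^2+e^{-\gamma t})$. For $t\le1$, use $F(g_t)\le F(\mathrm{id})$. ∎

### A.4 Proof of Proposition 2

Keep the preceding notation and put $\lambda=(\log\rho)'(g)$. Using $\omega'=g'-X'-\zeta'$ and $X'=1/\rho(X)$, we obtain the identity
$$Dj[\omega]-j=j\lambda\omega+\big[1+\lambda\omega-\rho(g)/\rho(X)\big]-\rho(g)\zeta' .$$
Thus Eq. (4) holds with $e=C(|\omega|+|\zeta|+|\zeta'|)$ whenever $\|\omega\|_\infty$ and $\varepsilon$ are below a fixed constant. No bound on $\omega'$ is needed. While this holds, Eqs. (3) and (5) give
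$$\tfrac12(m^2)'\le\ell\,(m+\varepsilon)m+d\,m+Cm^2+C\varepsilon^2,$$
so $m\le C_T\varepsilon$.

It remains to keep $\|\omega\|_\infty$ small. The map $g$ is increasing and $X$ has a uniform Lipschitz constant $L$. If $|g-X|=D$ at a point, then $|g-X|\ge D/2$ on an adjacent interval of length $D/(2L)$. Therefore
$$\|g-X\|^2\ge\tfrac14D^2\min\{1,D/(2L)\}.$$
For small $\varepsilon$, this gives $\|\omega\|_\infty\le C_T\varepsilon^{2/3}$. A continuity argument completes the proof. ∎

## B Construction of the Freezing Feature

### B.1 Proof of Proposition 3

Write $b=v_0=\nabla h(p)$ and $\beta=\|b\|>0$. Decompose $\mathcal H=\mathcal C\oplus\mathcal Y$, where $\mathcal C$ consists of the constant fields in $\mathcal H$.

**1. Choosing the shears.** Suppose that a smooth periodic field $y$ satisfies $\nu^T\nabla y(z)\,d=0$ for every $z$ and every orthonormal pair $(\nu,d)$. Then $\nabla y(z)$ is a scalar matrix. Each $y_i$ depends only on $z_i$, and the derivatives $\partial_iy_i$ all agree. Since $n\ge2$, they are constant, and periodicity makes them zero. So $y$ is constant.

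As $\mathcal Y$ is finite-dimensional, there are triples $(z_i,\nu_i,d_i)$, $1\le i\le k$, with $(\nu_i,d_i)$ orthonormal, such that
$$y\longmapsto\sum_{i=1}^k\big(\nu_i^T\nabla y(z_i)\,d_i\big)^2 \tag{8}$$
is positive definite on $\mathcal Y$. After a small perturbation, the points $z_i$ are distinct. Choose one further point $z_0$ and a unit vector $\nu_0=d_0$.

**2. The feature.** For small $R>0$, the balls $B_i$ of radius $R$ around the $z_i$ are disjoint. Choose $\chi_i\in C_c^\infty(B_i)$ with $\int\chi_i^2=1$. Multiplying $b$ by a cutoff gives a smooth field $\tilde b$ that vanishes on all the balls, satisfies $\|\tilde b\|\le\beta$, and tends to $b$ in $L^2$ as $R\to0$.

For $\kappa,s>0$, put $\vartheta_i=s^{-2}\nu_i\cdot(z-z_i)$ on $B_i$ and define
$$\psi=\tilde b+\kappa s^{3/2}\chi_0\sin(\vartheta_0)\,d_0+s^{1/2}\sum_{i=1}^k\chi_i\sin(\vartheta_i)\,d_i .$$
The terms with $i\ge1$ are shears. The term with $i=0$ is a compression, which will limit the coefficient of $\psi$. We fix $R$ and $\kappa$ first and then take $s$ small.

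**3. Expansion of the objective.** Consider
$$g=\mathrm{id}+\tau+s(y+a\psi),\qquad \tau\in\mathbb R^n,\quad y\in\mathcal H,\quad a\in\mathbb R .$$
The error terms below refer to $s\to0$. They are uniform in $z$, in $\tau$ and on bounded sets of $(y,a)$. They also hold for first derivatives in $(y,a)$, because the phases $\vartheta_i$ do not depend on these variables.

On $B_i$ with $i\ge1$, put $M=I+s\nabla y$. The determinant formula for a rank-one perturbation gives
$$\det\nabla g=\det M\,\Big(1+as^{-1/2}\chi_i\cos(\vartheta_i)\,\nu_i^TM^{-1}d_i+O(s^{3/2})\Big).$$
Since $\nu_i\perp d_i$, we have $\nu_i^TM^{-1}d_i=-s\,\nu_i^T\nabla y\,d_i+O(s^2)$. On $B_0$, the factor multiplying $\det M$ is $1+a\kappa s^{1/2}\chi_0\cos\vartheta_0+O(s^{3/2})$.

Set $u=y+a\tilde b$ and
$$\Sigma=a\Big(\kappa\chi_0\cos\vartheta_0-\sum_{i=1}^k\chi_i\cos(\vartheta_i)\,\nu_i^T\nabla y\,d_i\Big).$$
Then, on the whole torus,
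$$\det\nabla g=1+s^{1/2}\Sigma+s\operatorname{div}u+O(s^{3/2}),\qquad g=\mathrm{id}+\tau+su+O(s^{3/2}). \tag{9}$$

Since $\nabla g=O(s^{-1/2})$, Eq. (9) remains valid if $\psi$ is changed by at most $s^n$ in $C^1$. We make such a change so that $\psi$ is a trigonometric polynomial. For small $s$, the map $g$ is a proper local diffeomorphism of $\mathbb R^n$. It is therefore a diffeomorphism, and it is admissible.

Write $p_\tau=p(\cdot+\tau)$ and $b_\tau=b(\cdot+\tau)$. Eq. (9) gives
$$p(g)\det\nabla g=p_\tau+s^{1/2}p_\tau\Sigma+s\operatorname{div}(p_\tau u)+O(s^{3/2}).$$
Since $\int f(p_\tau)=F(\mathrm{id})$, Taylor expansion yields
$$
\begin{aligned}
F(g)-F(\mathrm{id})={}&s^{1/2}\int f'(p_\tau)p_\tau\Sigma+s\int f'(p_\tau)\operatorname{div}(p_\tau u)\\
&+\frac s2\int f''(p_\tau)p_\tau^2\Sigma^2+O(s^{3/2}).
\end{aligned}
$$
Integration by parts shows that the first integral is $O(s^2)$ and that the second equals $-\langle b_\tau,u\rangle$. In the third, the supports of the $\chi_i$ are disjoint, and $\cos^2\vartheta_i$ may be replaced by $\frac12$ with error $O(s^2)$.

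With $W_\tau=\frac14p_\tau^2f''(p_\tau)$, we conclude that
$$\frac{F(g)-F(\mathrm{id})}{s}=E_\tau(y,a)+O(s^{1/2}), \tag{10}$$
where
$$E_\tau(y,a)=-\langle b_\tau,y+a\tilde b\rangle+a^2\Big[\kappa^2\int W_\tau\chi_0^2+\sum_{i=1}^k\int W_\tau\chi_i^2\,(\nu_i^T\nabla y\,d_i)^2\Big].$$

**4. An energy barrier.** The weight $W_\tau$ is bounded away from zero, and the form (8) is positive definite on $\mathcal Y$. Hence there is $\alpha>0$, independent of $\tau$, $\kappa$ and all sufficiently small $R$, such that
$$E_\tau(y,a)\ge-\beta\|y\|-\beta^2a+\alpha a^2\big(\kappa^2+\|y\|^2\big)\qquad(y\in\mathcal Y,\ a\ge0). \tag{11}$$
In particular, $E_\tau(y,1)\ge-\Gamma$, where $\Gamma=\beta^2+\beta^2/(4\alpha)$. Fix $T>2$ with $\beta^2T>\Gamma+2$.

**5. The flow crosses the barrier.** Write $g=\mathrm{id}+s(y+a\psi)$ with $y\in\mathcal H$, and rescale time by $t=st'$. In these variables, Eq. (2) is the gradient flow of $(F-F(\mathrm{id}))/s$ for the squared norm $\|y+a\psi\|^2$.

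Let $s\to0$ and then $R,\kappa\to0$. The squared norm converges to $\|y+ab\|^2$, which is nondegenerate because $b\notin\mathcal H$. By Eq. (10), the energy converges locally in $C^1$ to the polynomial
$$\bar E(y,a)=-\langle b,y+ab\rangle+a^2\sum_{i=1}^kW_0(z_i)\big(\nu_i^T\nabla y(z_i)\,d_i\big)^2 .$$

In the limiting inner product, the gradient of the first term is $-(0,1)$. The differential of the second term vanishes when $y=0$. The limiting flow from the origin is therefore $(y,a)=(0,t')$, with energy $-\beta^2t'$.

By continuous dependence for ordinary differential equations, we can fix $R,\kappa>0$ so that the following holds for all small $s$. The rescaled BBVI flow exists on $[0,T]$ and satisfies $\|y\|+|a-t'|<1$ there. At $t'=T$ it has
$$a>1,\qquad \frac{F(g)-F(\mathrm{id})}{s}<-\Gamma-1. \tag{12}$$

**6. The flow is trapped.** From this time on, write $g=\mathrm{id}+\tau+s(y+a\psi)$ with $\tau\in\mathcal C$ and $y\in\mathcal Y$. Since $\kappa>0$, Eq. (11) provides $K>T+1$ such that the box
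$$\mathcal B=\{(y,a)\in\mathcal Y\times\mathbb R:\ \|y\|\le K,\ 1\le a\le K\}$$
contains the current position in its interior, and $E_\tau\ge-\Gamma$ on $\partial\mathcal B$ for every $\tau$. The number $K$ does not depend on $s$.

For small $s$, Eq. (10) gives $(F-F(\mathrm{id}))/s\ge-\Gamma-1$ on $\partial\mathcal B$. Since $F$ is nonincreasing along the flow, Eq. (12) prevents $(y,a)$ from reaching this boundary.

All generators over $\mathcal B$ are admissible. The gradient of $F$ is bounded there, because $F$ is periodic in $\tau$. Hence the flow exists for all time. Finally, $q_t\circ g_t=1/\det\nabla g_t$, so Eq. (9) gives
$$\sup_{t\ge0}\|q_t-1\|_\infty=O(s^{1/2}).$$
Taking $s$ small completes the proof. ∎

### B.2 Proof of Proposition 4

We use the same construction. Let $\xi$ be the standard Gaussian density, $\mathcal H$ the space of affine fields, and $\mathcal Y$ the space of traceless linear fields. The initial velocity $b=z-\nabla V(z)$ lies in $L^2(\xi)$. It is not in $\mathcal H$, because $p$ is not Gaussian.

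A traceless scalar matrix is zero, so the shears of Step 1 exist. In Step 2 we also cut $b$ off outside the ball of radius $1/R$, so that $\psi$ is compactly supported. We omit the trigonometric approximation.

The translation $\tau$ is replaced by a translation and a dilation. Write
$$g=\mu+\sigma\big(\mathrm{id}+s(y+a\psi)\big),\qquad G(\mu,\sigma)=\mathrm{KL}\big(\mathcal N(\mu,\sigma^2I)\,\|\,p\big).$$
Choose a small closed ball $\mathcal K$ around $(0,1)$ on which $(0,1)$ is the unique minimizer of $G$. For $(\mu,\sigma)\in\mathcal K$,
$$F(g)=G(\mu,\sigma)+\mathbb E\big[V(g)-V(\mu+\sigma z)\big]-\mathbb E\log\det\big(I+s\nabla(y+a\psi)\big).$$

The determinant expansion in Eq. (9) is unchanged. In particular, $g$ is a local diffeomorphism that is affine and invertible outside a compact set, so it is a bi-Lipschitz diffeomorphism. Using the bounded Hessian of $V$ and the identity $\mathbb E\operatorname{div}u=\mathbb E[z\cdot u]$, we obtain
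$$F(g)=G(\mu,\sigma)+sE_{\mu,\sigma}(y,a)+O(s^{3/2}), \tag{13}$$
uniformly on $\mathcal K$ and with first derivatives in $(y,a)$. Here $E_{\mu,\sigma}$ is $E_\tau$ with $b_\tau$ replaced by $z-\sigma\nabla V(\mu+\sigma z)$ and $W_\tau$ replaced by $\xi/4$.

These velocity fields are bounded in $L^2(\xi)$ over $\mathcal K$, so Step 4 holds with a larger constant $\Gamma$. Step 5 applies at $(\mu,\sigma)=(0,1)$ with $y\in\mathcal H$. At its end, we pass to the coordinates $(\mu,\sigma,y,a)$ with $y\in\mathcal Y$. Then $(\mu,\sigma)=(0,1)+O(s)$, and Eq. (12) still holds for small $s$.

The flow cannot leave $\mathcal K\times\mathcal B$. On $\mathcal K\times\partial\mathcal B$, the barrier of Step 6 applies because $G\ge G(0,1)$. On $\partial\mathcal K\times\mathcal B$, Eq. (13) gives $F>F(\mathrm{id})$ for small $s$. The flow is therefore global, and for all $t\ge0$,
$$F(g_t)\ge F(\mathrm{id})-O(s),\qquad W_2(q_t,q_0)\le\|g_t-\mathrm{id}\|\le\sqrt n\,\operatorname{diam}\mathcal K+O(s).$$
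Choosing first $\mathcal K$ and then $s$ small proves the proposition. ∎
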